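\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\MM}{\mathcal M}
\newcommand{\Sph}{\mathcal S}
\newcommand{\UU}{\mathcal U}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\conv}{Conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gr}{Gr}

\title{Stable coresets for the distance to measure:\\ the price of the ambient dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

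\begin{abstract}
The distance to measure (DTM) is Wasserstein-Lipschitz, with a constant that does not depend on the ambient dimension $d$. The $k$-PDTM of Br\'echeteau and Levrard approximates it from above, in an $L_1(P)$ sense, by a function whose sublevel sets are unions of $k$ balls. On submanifolds, the number of balls needed does not depend on $d$ either.

We prove that no approximation method has both properties, and we determine how many balls stability costs. On great circles in $\R^d$, $d\ge3$, the best continuous method with $k$ balls has exactly the worst-case error of the best unconstrained method with $\max(1,k-d+2)$ balls. Next, fix the mass parameter, a small accuracy $\varepsilon$ and a large enough Lipschitz constant on the unit ball. For closed $b$-dimensional submanifolds of that ball, with reach and density bounds that allow round spheres, the optimal number of balls is $d^{\max(1,b/3)}$ up to logarithmic factors. For arbitrary measures on the ball it is $d^{\Theta(1/\varepsilon^2)}$ as $d\to\infty$.
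\end{abstract}

\section{Introduction}

\subsection{Background on stable geometric inference}

Let $B$ be the closed unit ball of $\R^d$ and $\PP$ the set of Borel probability measures on $B$. We write $Pg(u)$ for the integral of $g$ against $P$. For a mass parameter $h\in(0,1)$, the \emph{distance to measure} of Chazal, Cohen-Steiner and M\'erigot is given by \cite[Proposition 3.3]{CCM}
\begin{equation}\label{eq:dtm}
\dd^2_{P,h}(x)=\min\left\{Q\|x-u\|^2 \mid Q\in\PP,\ hQ\le P\right\}.
\end{equation}
It replaces the distance to the support when the data contain outliers. It owes this role to the inequality \cite[Theorem 3.5]{CCM}
\begin{equation}\label{eq:stab}
\|\dd_{P,h}-\dd_{Q,h}\|_\infty\le h^{-1/2}\,W_2(P,Q),
\end{equation}
where $W_2$ is the Wasserstein distance. The dimension $d$ does not appear in \eqref{eq:stab}.

To compute with the sublevel sets, one replaces $\dd^2_{P,h}$ by a \emph{$k$-power function}
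\[
f(x)=\min_{1\le i\le k}\|x-\theta_i\|^2+\omega_i^2,
\]
whose sublevel sets are unions of at most $k$ balls. The approximations of \cite{GMM} and \cite{BCOS} use one ball per data point. Br\'echeteau and Levrard \cite{BL18,BL20} make $k$ a free parameter. Under mild assumptions on $P$, the square of their $k$-PDTM minimizes $P(f-\dd^2_{P,h})$ among $k$-power functions $f\ge\dd^2_{P,h}$. For a regular measure on a $b$-dimensional submanifold and small $h$, they bound this error by $Ck^{-2/b}$, with $C$ independent of $d$ \cite[Section 3.2]{BL18}.

They also prove that the $k$-PDTM of a perturbation $Q$ of $P$ is close to the DTM of $P$, up to the approximation error \cite[Section 3.3]{BL18}. This is weaker than \eqref{eq:stab}, since it lets the output jump under an arbitrarily small change of the input. The difference matters when the approximation has to follow moving data, or to be differentiated with respect to the data. Can one recover an inequality like \eqref{eq:stab}, with another construction if necessary, while keeping $k$ independent of $d$?

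M\'erigot \cite{Mer} has shown that many balls are needed for certain point clouds that fill a $(d-1)$-dimensional sphere. An argument of this kind, which looks at one measure at a time, cannot answer the question, because each low-dimensional measure taken alone is easy to approximate.

\subsection{Contribution}

We show that the answer is negative for every method, and we prove matching upper bounds. A \emph{$k$-rule} is any map $P\mapsto f_P$ with values in the $k$-power functions. As in \cite{BL18}, approximation is from above and the error is $P(f_P-\dd^2_{P,h})$.

First, continuity costs exactly $d-2$ balls on great circles (Theorem \ref{thm:circle}). If $e_N$ is the error of the $N$-PDTM of a circle and $d\ge3$, then
\[
\min_{\text{continuous $k$-rules}}\ \max_{\text{circles }P}\ P(f_P-\dd^2_{P,h})=e_{\max(1,\,k-d+2)} .
\]
When $k<d$, a continuous rule returns a single ball on some circle, so it misses the hole at every scale. This last fact also holds for rules that only accept $n$-point clouds, for any odd prime $n>k$.

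Second, we determine the best Lipschitz constant $L$ of $P\mapsto f_P$, from $W_2$ to the uniform norm on $B$, for a fixed small accuracy on $b$-dimensional submanifolds (Theorems \ref{thm:lower} and \ref{thm:manifold}). It is infinite for $k\le d-b$. For $d$ large and $k\ge Cd\log d$,
\[
c\,\sqrt d\;k^{-\frac{3}{2b}}\ \le\ L\ \le\ C\left(1+\sqrt d\;k^{-\frac{3}{2b}}\log^C d\right).
\]
The lower bounds already hold on round spheres. The upper bound holds under bounds on the reach and the density, for a rule that is Lipschitz on the whole of $\PP$. Hence a dimension-free Lipschitz constant costs $d^{\max(1,b/3)}$ balls, up to logarithms. The dominant obstruction is topological for curves and surfaces, and metric for $b>3$.

Third, for arbitrary measures on $B$, fixed $h$ and small accuracy $\varepsilon$, a dimension-free Lipschitz constant costs $d^{\Theta(1/\varepsilon^2)}$ balls as $d\to\infty$. Without stability, a number of balls independent of $d$ suffices (Theorem \ref{thm:all}).

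The Lipschitz rules are existence results. We do not claim that they can be computed efficiently, and we do not track how their constants depend on $\varepsilon$ and $h$.

To our knowledge, the size of continuous or Lipschitz approximations of the DTM has not been studied before. Asking for such regularity is classical in nonlinear approximation \cite{DHM,CDPW}. The closest work in spirit is that of Dym, Lawrence and Siegel \cite{DLS}. They show that point clouds cannot be put continuously in a canonical position, and restore continuity with weights that fade out. We borrow several tools. Characteristic classes on the Grassmannian of planes are used in topological versions of Dvoretzky's theorem \cite{Mil,DK}. The commutator estimate behind the exponent $b/3$ is the usual lower bound for a magnetic Laplacian \cite{AHS}. Our Lipschitz rule uses Gaussian filters as in nearest neighbor search \cite{ALRW}, a competition between random scores as in \cite{MPX}, and manifold fitting as in \cite{FMN,GPVW}.

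\subsection{Organization of the paper}

Section \ref{sec:back} gives the definitions and computes the DTM of a sphere. Section \ref{sec:cont} solves the problem for continuous rules on circles. Section \ref{sec:lower} proves the lower bound for Lipschitz rules, and Section \ref{sec:upper} the upper bounds. The lemmas are proved in the Appendix.

\section{Some background about rules and spheres}\label{sec:back}

\subsection{Notation and definitions}

We denote by $B(x,r)$ an open ball and by $\pi_E$ the orthogonal projection onto a linear subspace $E$. The Grassmannian $\Gr_j$ of $j$-dimensional subspaces of $\R^d$ carries the distance $\|\pi_E-\pi_{E'}\|$. Matrices and derivatives are measured in operator norm, and $\PP$ carries the distance $W_2$. The constants $c,C>0$ may change from line to line, and never depend on $d$ or $k$.

\begin{df}
A \textbf{$k$-rule} on $\mathcal C\subset\PP$ assigns a $k$-power function $f_P$ to each $P\in\mathcal C$. It is
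\begin{itemize}
\item \textbf{continuous} if $P\mapsto f_P(x)$ is continuous for every $x\in\R^d$;
\item \textbf{$L$-stable} if it is continuous and $|f_P(x)-f_Q(x)|\le L\,W_2(P,Q)$ for all $x\in B$ and $P,Q\in\mathcal C$;
\item \textbf{dominating} if $f_P\ge\dd^2_{P,h}$ on $\R^d$ for all $P\in\mathcal C$;
\item \textbf{$\varepsilon$-accurate} on $\mathcal C'\subset\mathcal C$ if it is dominating and $P(f_P-\dd^2_{P,h})\le\varepsilon$ for all $P\in\mathcal C'$.
\end{itemize}
\end{df}

Regularity is required of the function $f_P$ only. Its centers may merge, appear or disappear, and the rule need not commute with rotations. By \eqref{eq:stab}, the squared DTM satisfies the stability inequality with $L=4/\sqrt h$.

\subsection{The DTM of a sphere}

Let $b\ge1$. For $E\in\Gr_{b+1}$, let $\sigma_E$ be the uniform distribution on the unit sphere $S_E$ of $E$, and set $\Sph_b=\{\sigma_E\mid E\in\Gr_{b+1}\}$. Let $\rho=\rho_{b,h}\in(0,1)$ be the norm of the mean of a cap of mass $h$. The minimum in \eqref{eq:dtm} is attained by such a cap, so that
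\[
\dd^2_{\sigma_E,h}(x)=\|x\|^2+1-2\rho\|\pi_Ex\| .
\]
We write every $k$-power function as $f(x)=\|x\|^2+1-2\psi(x)$. Then $\psi$ is a maximum of $k$ affine functions, whose slopes are the centers $\theta_i$. The inequality $f\ge \dd^2_{\sigma_E,h}$ reads $\psi\le\rho\|\pi_E\cdot\|$. It is therefore equivalent to
\begin{equation}\label{eq:dom}
\psi(0)\le0\quad\text{and}\quad\theta_i\in E\cap\rho B\ \text{ for all } i.
\end{equation}
The error is
\begin{equation}\label{eq:err}
\sigma_E(f-\dd^2_{\sigma_E,h})=2(\rho-\sigma_E\psi).
\end{equation}

We recall some facts on convex polygons of $\R^2=\C$, among which we count segments and points \cite{Sch}. Let $s_K(x)=\max_{y\in K}\langle x,y\rangle$ be the support function of $K$, which we also view as a function of the angle. The \emph{length measure} $\mu_K=s_K''+s_K$ is a positive measure on the unit circle. It has exactly $j$ atoms if $K$ has $j\ge2$ vertices. Its mass is the perimeter of $K$, and equals $2\pi$ times the mean of $s_K$. Conversely, if $s$ is continuous and $s''+s$ is a positive measure carried by at most $k$ points, then $s$ is the support function of a polygon with at most $k$ vertices.

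For $b=1$, \eqref{eq:dom} gives $\psi\le s_K$ with $K=\conv\{\theta_i\}$. Among polygons with at most $N$ vertices in a disc, the inscribed regular one has the largest perimeter. So the least error of an $N$-power function above $\dd^2_{\sigma_E,h}$, which is that of the $N$-PDTM, equals
\[
e_N=2\rho\left(1-\frac N\pi\sin\frac\pi N\right),\qquad \rho=\frac{\sin \pi h}{\pi h}.
\]

\section{Continuous rules: the exact price on circles}\label{sec:cont}

\begin{thm}\label{thm:circle}
Let $d\ge3$, $k\ge1$ and $N=\max(1,k-d+2)$.
\begin{itemize}
\item[$i)$] There is a continuous $k$-rule that is $\varepsilon$-accurate on $\Sph_1$ if and only if $\varepsilon\ge e_N$.
\item[$ii)$] If $k<d$, every continuous $k$-rule on $\Sph_1$ has an input $P$ such that $f_P$ is a $1$-power function on the plane of $P$. If the rule is dominating, this $f_P$ is a $1$-power function on $\R^d$.
\item[$iii)$] For every odd prime $n>k$, $ii)$ remains true if $\Sph_1$ is replaced by the uniform distributions on the vertices of the regular $n$-gons inscribed in great circles.
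\end{itemize}
\end{thm}

\subsection{From power functions to polygons}

The convex hull of the centers is not a continuous function of $f$, since a center can vanish by taking an infinite weight. We use a substitute. Let $\psi$ be a maximum of $k$ affine functions on $\R^2$, written as
\[
\psi(x)=\psi(0)+\max_{1\le i\le k}\left(\langle a_i,x\rangle-\beta_i\right),\qquad\beta_i\ge0 .
\]
Let $a$ be the average of $\nabla\psi$ on the unit disc, and set
\[
K(\psi)=\conv\left\{a+\frac{2}{2+\beta_i}(a_i-a)\ \middle|\ 1\le i\le k\right\}.
\]

\begin{lem}\label{lem:polygon}
The polygon $K(\psi)$ depends only on the function $\psi$. The map $\psi\mapsto K(\psi)$ commutes with rotations, and is continuous from locally uniform convergence to Hausdorff convergence. If $K(\psi)$ is a point, all the $a_i$ are equal. If $\psi(0)\le0$ and $\|a_i\|\le\rho\le1$ for all $i$, then $K(\psi)$ lies in the centered disc of radius $\rho$, and $s_{K(\psi)}\ge\psi$ on the unit circle.
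\end{lem}

Let $V$ be the manifold of linear isometries $A:\R^2\to\R^d$. For a unit complex number $\zeta$, let $A\zeta$ be the isometry $x\mapsto A(\zeta x)$. We need the following standard variant of the Borsuk--Ulam theorem.

\begin{lem}\label{lem:BU}
Let $d\ge3$, let $n$ be an odd prime, and let $n_1,\dots,n_m$ be integers prime to $n$, with $m\le d-2$. If $T_1,\dots,T_m:V\to\C$ are continuous and $T_j(A\zeta)=\zeta^{n_j}T_j(A)$ whenever $\zeta^n=1$, then the $T_j$ have a common zero.
\end{lem}

These two lemmas are proved in Sections \ref{app:polygon} and \ref{app:BU}. The next result shows that each complex equation can be made to remove one vertex.

\begin{prop}\label{prop:waste}
Let $d\ge3$ and let $n>k$ be an odd prime. Let $(\psi_A)_{A\in V}$ be maxima of $k$ affine functions on $\R^2$, depending continuously on $A$, such that $\psi_{A\zeta}(x)=\psi_A(\zeta x)$ whenever $\zeta^n=1$. Then some $K(\psi_A)$ has at most $N=\max(1,k-d+2)$ vertices.
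\end{prop}

\begin{proof}
Let $c_m(A)=\int z^m\,\dd\mu_{K(\psi_A)}(z)$ for $m\in\mathbb Z$, and consider the shifted Toeplitz determinants
\[
T_j(A)=\det\big(c_{p-q+1}(A)\big)_{1\le p,q\le j},\qquad N<j\le k .
\]
They are continuous by Lemma \ref{lem:polygon}. If $\zeta^n=1$, then $c_m(A\zeta)=\zeta^{-m}c_m(A)$, hence $T_j(A\zeta)=\zeta^{-j}T_j(A)$. There are $k-N\le d-2$ of them, so Lemma \ref{lem:BU} gives a common zero $A$.

Suppose that $K(\psi_A)$ has $j$ vertices, with $N<j\le k$. Its length measure is $\sum_{i=1}^j\ell_i\delta_{z_i}$, with $\ell_i>0$ and distinct $z_i$. The matrix defining $T_j(A)$ is then $W\operatorname{diag}(\ell_iz_i)W^*$, where $W=(z_i^p)_{p,i}$ is an invertible Vandermonde matrix. This contradicts $T_j(A)=0$.
\end{proof}

\subsection{A matching rule}

The matching rule spends its $d-2$ extra vertices on continuity. The following lemma, proved in Section \ref{app:quad}, shows that they never harm the accuracy.

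\begin{lem}\label{lem:quad}
Let $N\ge2$, and let $\mu$ be a finitely supported probability measure on the unit circle with $\int z^m\dd\mu=0$ for $1\le m<N$. Let $G$ be the $2\pi$-periodic function equal to $(\pi-t)\sin t/(2\pi)$ on $[0,2\pi]$. Then $G*\mu$ is the support function of a polygon with length measure $\mu$, and
\[
G*\mu\le\frac1{2N\sin(\pi/N)} .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:circle}]
\emph{Lower bounds.} Fix an odd prime $n>k$ and a continuous $k$-rule. Let $P_A$ be the image under $A\in V$ of the uniform distribution on the unit circle, or on the $n$-th roots of unity for $iii)$. Write $f_{P_A}=\|\cdot\|^2+1-2\psi_{P_A}$ and set $\psi_A=\psi_{P_A}\circ A$. Pointwise convergence of convex functions on $\R^d$ is locally uniform, so $\psi_A$ is continuous in $A$. As $P_{A\zeta}=P_A$ when $\zeta^n=1$, Proposition \ref{prop:waste} gives an $A$ such that $K(\psi_A)$ has at most $N$ vertices. Let $E$ be the range of $A$.

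For a dominating rule on $\Sph_1$, \eqref{eq:dom} and Lemma \ref{lem:polygon} bound the mean of $\psi_A$ on the circle by that of $s_{K(\psi_A)}$, hence by $\rho\frac N\pi\sin\frac\pi N$. By \eqref{eq:err}, the error at $P_A$ is at least $e_N$.

If $k<d$, then $N=1$, so all the centers have the same projection on $E$. If the rule is dominating, then $f_{P_A}\ge\dist(\cdot,E)^2$, which forces the centers to lie in $E$. They are then equal. This proves $ii)$ and $iii)$.

\emph{Upper bound.} If $N=1$, take $f_P(x)=\|x\|^2+1$. Let $N\ge2$, so that $k=N+d-2$. For $A\in V$, let $z_1,\dots,z_d\in\C$ be the images under $A^T$ of the canonical basis of $\R^d$. Since $A$ has rank $2$, the numbers $z_1,\dots,z_{d-1}$ are not all zero. Set
\[
\gamma_m=0\quad(0\le m<N),\qquad \gamma_{m}=z_{m-N+1}^{\,m}\quad(N\le m\le k),\qquad\gamma_{-m}=\overline{\gamma_m}.
\]
The Hermitian matrix $\mathsf T=(\gamma_{p-q})_{0\le p,q\le k}$ is nonzero and traceless, so its smallest eigenvalue $-\lambda$ is negative. Thus $I+\mathsf T/\lambda$ is a singular positive semidefinite Toeplitz matrix of order $k+1$. By Carath\'eodory's theorem \cite[Chapter 4]{GS}, such a matrix equals $(\int z^{p-q}\dd\mu)_{p,q}$ for a unique positive measure $\mu=\mu_A$ on the circle, and $\mu_A$ is carried by at most $k$ points.

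The measure $\mu_A$ satisfies the assumptions of Lemma \ref{lem:quad}. Hence $2N\rho\sin(\pi/N)\,G*\mu_A$ is the support function of a polygon $K_A$ with at most $k$ vertices and perimeter $2N\rho\sin(\pi/N)$, contained in the disc of radius $\rho$.

By uniqueness and weak compactness, $\mu_A$ is weakly continuous in $A$, so $K_A$ is continuous. Rotating all the $z_j$ conjugates $\mathsf T$ by a diagonal unitary matrix, and replacing them by $\overline{z_j}$ replaces $\mathsf T$ by $\overline{\mathsf T}$. In both cases $\lambda$ is unchanged and, by uniqueness, $\mu_A$ undergoes the same isometry as the $z_j$. So does $K_A$, because $G$ is even. Therefore $K_E=A(K_A)$ depends only on the range $E$ of $A$, and does so continuously. The rule
\[
f_{\sigma_E}(x)=\min_{\theta\text{ vertex of }K_E}\|x-\theta\|^2+1-\|\theta\|^2=\|x\|^2+1-2s_{K_E}(x)
\]
is continuous. It is dominating by \eqref{eq:dom}, and its error is $e_N$ by \eqref{eq:err}.
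\end{proof}

\section{Stable rules: a lower bound on spheres}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $b\ge1$, $d\ge b+2$ and $\rho=\rho_{b,h}$. Consider a $k$-rule that is $\varepsilon$-accurate on $\Sph_b$.
\begin{itemize}
\item[$i)$] If it is continuous and $\varepsilon<2\rho/(b+1)$, then $k\ge d-b+1$.
\item[$ii)$] If it is $L$-stable and $\varepsilon\le\rho$, then $L\ge c_b\,\rho\,\sqrt{d-b-1}\;k^{-\frac3{2b}}$, where $c_b>0$ depends only on $b$.
\end{itemize}
\end{thm}

Part $ii)$ rests on two facts. The first is that a rotation of a sphere within its own span is the commutator of two tilts towards any normal direction. Let $U$ be Haar distributed on $SO(d)$, let $R^{ij}_t$ be the rotation of angle $t$ in the coordinate plane $(i,j)$, and set $X_{ij}F(U)=\frac{\dd}{\dd t}F(UR^{ij}_t)|_{t=0}$.

\begin{lem}\label{lem:comm}
For every Lipschitz function $F:SO(d)\to\R$ and every $3\le l\le d$,
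\[
\E\left[(X_{1l}F)^2+(X_{2l}F)^2\right]\ge\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\E\left(F(UR^{12}_t)-F(U)\right)^2}{|e^{it}-1|^2}\,\dd t .
\]
\end{lem}

The second is that a convex function with few pieces, which detects the sphere, must oscillate along it.

\begin{lem}\label{lem:energy}
Let $\psi$ be a maximum of $k$ affine functions on $E\in\Gr_{b+1}$. Assume that $\psi(0)\le0$, that $\psi\le\rho$ on $S_E$ and that $\sigma_E\psi\ge\rho/2$. Then
\[
\iint\frac{(\psi(x)-\psi(y))^2}{\|x-y\|^{b+1}}\,\dd\sigma_E(x)\,\dd\sigma_E(y)\ge c_b\,\rho^2k^{-3/b}.
\]
\end{lem}

The proofs of Lemmas \ref{lem:comm} and \ref{lem:energy} are given in Sections \ref{app:comm} and \ref{app:energy}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $f_{\sigma_E}=\|\cdot\|^2+1-2\psi_E$.

$i)$ Suppose that $k\le d-b$, and fix a subspace $E'$ of dimension $b-1$. For an isometry $A:\R^2\to E'^\perp$, set $E=E'\oplus A\R^2$ and $\psi_A=\psi_E\circ A$. We apply Proposition \ref{prop:waste} in $E'^\perp$, which has dimension $d-b+1\ge3$. For some $A$, all the centers have the same projection $a$ on $A\R^2$. By \eqref{eq:dom}, $\psi_E(x)\le\langle a,x\rangle+\rho\|\pi_{E'}x\|$. Hence
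\[
\sigma_E\psi_E\le\rho\sqrt{\tfrac{b-1}{b+1}}\le\rho\left(1-\tfrac1{b+1}\right),
\]
and the error is at least $2\rho/(b+1)$ by \eqref{eq:err}.

$ii)$ Let $E$ be the span of the first $b+1$ columns of $U$, let $x$ and $v$ be its first two columns, and set $F(U)=\psi_E(x)$. By \eqref{eq:dom}, $\psi_E$ is $1$-Lipschitz and $\psi_E=\psi_E\circ\pi_E$. Together with stability, this shows that $F$ is Lipschitz.

Let $w$ be a unit vector of $E^\perp$, and rotate $U$ by an angle $t$ in the plane $(x,w)$ or in the plane $(v,w)$. The measure $\sigma_E$ moves by at most $|t|$ in $W_2$, so $\psi_E$ changes by at most $L|t|/2$ on $B$. The projection of the first column on the initial space $E$ changes by $O(t^2)$. The derivative of $F$ along this motion is thus at most $L/2$ in absolute value. Optimizing over $w$, we get, wherever $F$ is differentiable,
\[
\sum_{l>b+1}(X_{1l}F)^2\le\frac{L^2}4,\qquad\sum_{l>b+1}(X_{2l}F)^2\le\frac{L^2}4 .
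\]
Set $y=x\cos t+v\sin t$. Summing Lemma \ref{lem:comm} over $l>b+1$ yields
\[
\frac{L^2}2\ge\frac{d-b-1}{2\pi}\int_0^\pi\E\,\frac{(\psi_E(y)-\psi_E(x))^2}{\|x-y\|^2}\,\dd t .
\]
Given $E$, the point $x$ has distribution $\sigma_E$, and $v$ is uniform on $S_E\cap x^\perp$. In the polar coordinates $(t,v)$, the density of $\sigma_E$ is proportional to $\sin^{b-1}t$, and $\sin t\le\|x-y\|$. The last integral is therefore at least a constant depending on $b$ times the expectation of the double integral in Lemma \ref{lem:energy}. That lemma applies to every $\psi_E$, by \eqref{eq:dom}, \eqref{eq:err} and $\varepsilon\le\rho$. The result follows.
\end{proof}

\begin{rem}
Approximation from above is not essential in $ii)$. Suppose only that $|f_P-\dd^2_{P,h}|\le\rho/2$ on $B$ for all $P\in\Sph_b$. Lemma \ref{lem:energy} then applies to the function $\psi$ associated with $f_P+\rho/2$. Moreover $f_P$ is $5$-Lipschitz on $B$, because $\sqrt{f_P}$ is $1$-Lipschitz and $f_P\le5$ there. The same proof gives $ii)$ with $L+5$ in place of $L$.
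\end{rem}

\section{Stable rules: matching constructions}\label{sec:upper}

\subsection{Submanifolds and arbitrary measures}

Fix $\tau,\alpha\in(0,1]$. Consider compact $b$-dimensional $\mathcal C^2$-submanifolds of $\R^d$ that are contained in $B$, have no boundary and have reach at least $\tau$. Let $\MM_b$ be the set of distributions having a density between $\alpha$ and $1/\alpha$ with respect to the volume measure of such a submanifold. Note that $\Sph_b\subset\MM_b$ when $\alpha$ is small enough in terms of $b$.

\begin{thm}\label{thm:manifold}
Let $\varepsilon\in(0,1]$. There is a constant $C=C(b,\tau,\alpha,h,\varepsilon)$ such that, for all $d\ge C$ and $k\ge Cd\log d$, some dominating $k$-rule on $\PP$ is $L$-stable with
\begin{equation}\label{eq:L}
L=C\left(1+\sqrt d\;k^{-\frac3{2b}}\log^Cd\right),
\end{equation}
and satisfies $f_P\le\dd^2_{P,h}+\varepsilon$ on $\supp(P)$ for every $P\in\MM_b$.
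\end{thm}

Since this rule is stable on all of $\PP$, it can be applied to samples and to noisy versions of $P$. Theorems \ref{thm:lower} and \ref{thm:manifold} give at once the following corollary.

\begin{cor}\label{cor:exponent}
Assume that $\Sph_b\subset\MM_b$ and $0<\varepsilon\le\rho_{b,h}/(b+1)$. Fix $L$ large enough in terms of $b,\tau,\alpha,h,\varepsilon$. Let $k^*(d)$ be the least $k$ for which some $L$-stable $k$-rule is $\varepsilon$-accurate on $\MM_b$. Then, for $d$ large,
\[
c\,d^{\max(1,b/3)}\le k^*(d)\le d^{\max(1,b/3)}\log^Cd .
\]
\end{cor}

Without any assumption on the measure, the exponent is governed by the accuracy.

\begin{thm}\label{thm:all}
Let $0<\varepsilon\le(1-h)/2$ and $b_\varepsilon=\lfloor(1-h)^2/(2\varepsilon^2)\rfloor-1$. There are constants $c,C$, depending only on $h$ and $\varepsilon$, such that the following holds for $d\ge C$.
\begin{itemize}
\item[$i)$] Some $k$-rule with $k\le C$ is $\varepsilon$-accurate on $\PP$.
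\item[$ii)$] Every $L$-stable $k$-rule that is $\varepsilon$-accurate on $\PP$ has $k\ge c\,(d/L^2)^{b_\varepsilon/3}$.
\item[$iii)$] Some dominating $C$-stable $k$-rule with $k\le d^{\,200/(h\varepsilon^2)}$ satisfies $f_P\le\dd^2_{P,h}+\varepsilon$ on $B$ for all $P\in\PP$.
\end{itemize}
\end{thm}

\subsection{Smooth local means and moving nets}

The $k$-PDTM is built from restrictions of $P$ to balls of mass $h$. We use the usual logistic smoothing of these restrictions. Let $\chi(s)=1/(1+e^{-s})$ and $\beta=h\varepsilon/3$. For $z\in\R^d$, set
\[
P^z(\dd u)=\frac1h\,\chi\!\left(\frac{t-\|u-z\|^2}{\beta}\right)P(\dd u),\qquad \Phi_P(x,z)=P^z\|x-u\|^2,
\]
where $t=t_P(z)$ is the unique number for which $P^z$ has mass one.

\begin{lem}\label{lem:soft}
The function $\Phi_P(\cdot,z)$ is a $1$-power function, $\Phi$ is continuous in $(P,x,z)$, and
\begin{equation}\label{eq:soft}
0\le\Phi_P(x,z)-\dd^2_{P,h}(x)\le\frac\varepsilon3+\frac4{\sqrt h}\left(P\langle x-z,u\rangle^2\right)^{1/2}.
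\end{equation}
For $x\in B$ and $z\in3B$, the first two derivatives of $\Phi_P(x,z)$ in $z$ are bounded by a constant $C=C(h,\varepsilon)$, and $\Phi_P(x,z)$ is $C$-Lipschitz in $P$.
\end{lem}

The main tool is a net of $E$ that follows $E$ over the whole Grassmannian. Its points $z_y(E)$ are switched on when $a_y(E)=0$, and switched off when $a_y(E)\ge1$.

\begin{lem}\label{lem:net}
Let $j\ge1$. There is a constant $C=C(j)$ such that, for $d\ge C$ and $1/d\le\delta\le(\log d)^{-2}$, one can find a finite set $Y$ and maps $a_y:\Gr_j\to[0,\infty)$ and $z_y:\Gr_j\to\R^d$, for $y\in Y$, with the following properties.
\begin{itemize}
\item[$i)$] The map $a_y$ is $48\sqrt{d/\delta}$-Lipschitz, $z_y$ is $16\sqrt{d\delta}$-Lipschitz, and $z_y(E)\in E$.
\item[$ii)$] For all $E$ and $z\in E\cap2B$, some $y$ has $a_y(E)=0$ and $\|z_y(E)-z\|\le C\delta\log d$.
\item[$iii)$] For all $E$ and every $Z\subset E\cap3B$ covered by $m$ balls of radius $\delta$, at most $C(m+d)\log d$ indices $y$ have $a_y(E)<1$ and $z_y(E)\in Z$.
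\end{itemize}
\end{lem}

Lemmas \ref{lem:soft} and \ref{lem:net} are proved in Sections \ref{app:soft} and \ref{app:net}. We use the net to discretize a smooth $b$-dimensional family of points $z$.

\begin{df}
A \textbf{$b$-dimensional model} on an open set $\UU\subset\PP$, with constants $(j,C_1)$, is a map $P\mapsto(E_P,\Gamma_P,R_P)$ with the following properties.
\begin{itemize}
\item[(M1)] $E_P\in\Gr_j$ is locally $C_1$-Lipschitz in $P$, and $\Gamma_P\subset E_P$.
\item[(M2)] $\Gamma_P$ is a nonempty compact subset of $2B$. For $0<t\le1$, it is covered by $C_1t^{-b}$ balls of radius $t$.
\item[(M3)] $R_P$ is a $\mathcal C^2$ map from the open $1/C_1$-neighborhood of $\Gamma_P$ in $\R^d$ to $\Gamma_P$. It fixes every point of $\Gamma_P$, and its first two derivatives are bounded by $C_1$.
\item[(M4)] Locally on $\UU$, the Hausdorff distance between $\Gamma_P$ and $\Gamma_Q$ is at most $C_1W_2(P,Q)$. So is $\|R_P(z)-R_Q(z)\|$, wherever it is defined.
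\end{itemize}
\end{df}

The \emph{slope} at $P$ of a function $g$ is $\limsup_{Q\to P}|g(Q)-g(P)|/W_2(P,Q)$. We use two elementary facts. First, where the minimum of finitely many continuous $[0,\infty]$-valued functions is finite, its slope is at most the largest slope of the functions that attain it. Second, $(\PP,W_2)$ is a geodesic space, so a function on $\PP$ with slope at most $L$ everywhere is $L$-Lipschitz. We set $\phi(t)=t/(1-t)$ for $0\le t<1$.

\begin{prop}\label{prop:discr}
Consider a $b$-dimensional model on $\UU$ with constants $(j,C_1)$. There is a constant $C=C(b,j,C_1,h,\varepsilon)$ such that, for $d\ge C$ and $k\ge Cd\log d$, some continuous dominating $k$-rule on $\UU$ has the following properties. For all $x\in B$, the slope of $P\mapsto f_P(x)$ is bounded by \eqref{eq:L}, and
\[
f_P(x)\le\min_{z\in\Gamma_P}\Phi_P(x,z)+\frac\varepsilon3 .
\]
\end{prop}

\begin{proof}
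Let $\delta=\max\{1/d,(k^{-1}\log^{j+2}d)^{1/b}\}$. Since $k\ge d$, Lemma \ref{lem:net} applies for $d$ large. Let $\eta=C\delta\log d$ be the radius in part $ii)$ of that lemma. It tends to $0$ as $d\to\infty$. Write $z_y=z_y(E_P)$ and $F_P(x,z)=\Phi_P(x,R_P(z))$, and define
\[
t_y=a_y(E_P)+\left(\frac{\dist(z_y,\Gamma_P)}\eta-1\right)_+,\qquad
f_P(x)=\min_{y:\,t_y<1}F_P(x,z_y)+\eta^2\phi(t_y).
\]
If $t_y<1$, then $z_y$ is within $2\eta$ of $\Gamma_P$, so $R_P(z_y)$ is defined. Each term is a $1$-power function above $\dd^2_{P,h}$. Extended by $+\infty$ where $t_y\ge1$, it is continuous in $P$. By Lemma \ref{lem:net} $ii)$, some $t_y$ is zero. So the rule is well defined, continuous and dominating.

\emph{Size.} By (M2), the $2\eta$-neighborhood of $\Gamma_P$ in $E_P$ is covered by $C\eta^{-b}(\eta/\delta)^j\le C\delta^{-b}\log^jd$ balls of radius $\delta$. By Lemma \ref{lem:net} $iii)$, there are at most $Ck/\log d+Cd\log d$ terms. This is at most $k$ if the constant in the statement is large enough.

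\emph{Accuracy.} Fix $x\in B$ and let $m=\min_{z\in\Gamma_P}\Phi_P(x,z)$, attained at $z^*$. By (M3), $z^*$ minimizes $F_P(x,\cdot)$ on its open domain, so the gradient vanishes there. The Hessian of $F_P(x,\cdot)$ is bounded by $C$. Some $y$ has $t_y=0$ and $\|z_y-z^*\|\le\eta$. Hence $f_P(x)\le m+C\eta^2\le m+\varepsilon/3$ for $d$ large.

\emph{Slope.} Let $y$ attain the minimum defining $f_P(x)$. As $F_P(x,\cdot)\ge m$, the previous bound gives $\phi(t_y)\le C$ and $F_P(x,z_y)\le m+C\eta^2$. The first inequality implies $\phi'(t_y)\le C$. A step of length $\eta$ from $z_y$ against the gradient gives
\[
m\le F_P(x,z_y)-\eta\|\nabla_zF_P(x,z_y)\|+C\eta^2,
\]
so the second implies $\|\nabla_zF_P(x,z_y)\|\le C\eta$. Now $z_y$ is locally $C\sqrt{d\delta}$-Lipschitz in $P$. By (M4) and $d\delta\ge1$, $t_y$ is locally $C\sqrt{d/\delta}$-Lipschitz. For fixed $z$, $F_P(x,z)$ is locally $C$-Lipschitz, uniformly in $z$. The slope of the term $y$ is therefore at most
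\[
C+C\eta\sqrt{d\delta}+C\eta^2\sqrt{d/\delta}\le C\left(1+\sqrt d\,\delta^{3/2}\log^2d\right).
\]
With our choice of $\delta$, this is bounded by \eqref{eq:L}.
\end{proof}

\subsection{From models to rules defined everywhere}

Near $\MM_b$, local principal component analysis provides the sets $\Gamma_P$. The proof of the next lemma is in Section \ref{app:ridge}.

\begin{lem}\label{lem:ridge}
Let $r_0>0$. There are constants $\kappa,C_1>0$, depending only on $b,\tau,\alpha,r_0$, and a map $P\mapsto(\Gamma_P,R_P)$ on $\{P\in\PP\mid W_2(P,\MM_b)<2\kappa\}$ satisfying (M2), (M3) and (M4). The set $\Gamma_P$ lies in the linear span of $\supp(P)$. If $P_0\in\MM_b$ and $W_2(P,P_0)<2\kappa$, every point of $\supp(P_0)$ is within $r_0$ of $\Gamma_P$.
\end{lem}

\begin{proof}[Proof of Theorems \ref{thm:manifold} and \ref{thm:all}]
\emph{A common construction.} Let $D\ge576/(h\varepsilon^2)$ be an integer independent of $d$, specified below, and let $d>D$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the matrix $P(uu^T)$. This matrix is $2$-Lipschitz in $P$ and has trace at most $1$. For $1\le j\le D$, set $g_j=D^2(\lambda_j-\lambda_{j+1})$. On $\{g_j>1/2\}$, the span $E^j_P$ of the first $j$ eigenvectors is locally $C$-Lipschitz in $P$, by the Davis--Kahan theorem \cite[Chapter VII]{Bha}.

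In each of the two cases below, we specify a locally $C$-Lipschitz function $\xi_j\ge0$ on $\{g_j>1/2\}$. We set
\[
v_j=(2-2g_j)_++\xi_j,\qquad\UU_j=\{g_j>1/2,\ v_j<1\},
\]
and we specify a model on $\UU_j$ with subspaces $E_P^j$. Let $f^j$ be the rule given by Proposition \ref{prop:discr} with $\lfloor(k-1)/D\rfloor$ terms, and define
\[
f_P(x)=\min\Big\{\Phi_P(x,0),\ \min_{j:\,P\in\UU_j}f^j_P(x)+\phi(v_j(P))\Big\}.
\]
This is a dominating $k$-rule on $\PP$. It is continuous, because $\phi(v_j)$ tends to infinity at the boundary of $\UU_j$. For $x\in B$ we have $\Phi_P(x,0)\le4$, so an index $j$ attaining the minimum has $\phi(v_j)\le4$ and $\phi'(v_j)\le25$. The slope of $P\mapsto f_P(x)$ is thus bounded everywhere by an expression of the form \eqref{eq:L}, and the rule is stable with that constant.

To check accuracy at a given $P$, let $j$ be the largest index in $\{1,\dots,D\}$ with $g_j\ge1$, or $0$ if there is none. Then
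\begin{equation}\label{eq:eig}
\lambda_{j+1}\le\lambda_{D+1}+\frac1D\le\frac2D .
\end{equation}
If $j=0$, \eqref{eq:soft} gives $\Phi_P(x,0)\le\dd^2_{P,h}(x)+\varepsilon$ on $B$, and we are done. If $j\ge1$, Proposition \ref{prop:discr} and \eqref{eq:soft} give $f_P(x)\le\dd^2_{P,h}(x)+\varepsilon$ provided that
\begin{equation}\label{eq:goal}
\xi_j(P)=0\quad\text{and}\quad\left(P\langle x-z,u\rangle^2\right)^{1/2}\le\frac{\varepsilon\sqrt h}{12}\ \text{ for some $z$ in the set $\Gamma$ of the $j$-th model.}
\end{equation}

\emph{Submanifolds.} Apply Lemma \ref{lem:ridge} with $r_0=\varepsilon\sqrt h/12$. Let $P_j$ be the image of $P$ under the projection onto $E_P^j$. It is locally $C$-Lipschitz in $P$. We take $\xi_j=(W_2(P_j,\MM_b)/\kappa-1)_+$ and the model $(E^j_P,\Gamma_{P_j},R_{P_j})$.

By the mass bound \eqref{eq:mass} below, the support of every $P\in\MM_b$ is covered by $n_0$ balls of radius $\kappa/2$, with $n_0$ independent of $d$. Projecting on the span of their centers shows that $\sum_{i>n_0}\lambda_i\le\kappa^2/4$. Choose $D$ so that also $D\ge4n_0/\kappa^2$. For $P\in\MM_b$ and $j$ as in \eqref{eq:eig},
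\[
W_2(P,P_j)^2\le\sum_{i>j}\lambda_i\le\frac{2n_0}D+\frac{\kappa^2}4\le\kappa^2 .
\]
Thus $\xi_j(P)=0$, and every $x\in\supp(P)$ is within $r_0$ of $\Gamma_{P_j}$. This gives \eqref{eq:goal} and proves Theorem \ref{thm:manifold}.

\emph{Arbitrary measures.} Take $D=\lceil576/(h\varepsilon^2)\rceil$ and $\xi_j=0$. Let $\Gamma_P$ be the union of the centered spheres of $E_P^j$ with radii $1/D,2/D,\dots,1$. On the $1/(4D)$-neighborhood of the sphere of radius $r$, let $R_P(z)=r\pi z/\|\pi z\|$, where $\pi$ is the projection onto $E^j_P$. This is a $(D-1)$-dimensional model. For $x\in B$, choose $z\in\Gamma_P$ within $1/D$ of $\pi x$. By \eqref{eq:eig},
\[
\left(P\langle x-z,u\rangle^2\right)^{1/2}\le\sqrt{2/D}+1/D\le2/\sqrt D\le\varepsilon\sqrt h/12,
\]
which is \eqref{eq:goal}. Since $(D-1)/3\le192/(h\varepsilon^2)$, the expression \eqref{eq:L} with $b=D-1$ and $k=\lfloor d^{200/(h\varepsilon^2)}\rfloor$ is bounded in $d$. This proves Theorem \ref{thm:all} $iii)$.

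For $i)$, take $f_P=\min_z\Phi_P(\cdot,z)$, where $z$ ranges over a $1/D$-net of the unit ball of the span of the first $D$ eigenvectors. The same computation applies.

For $ii)$, let $w\in S_E$. The probability measure $Q=(1+(1-h)\operatorname{sign}\langle u,w\rangle)\sigma_E$ satisfies $hQ\le\sigma_E$. Hence
\[
\rho_{b,h}\ge(1-h)\,\sigma_E|\langle u,w\rangle|\ge\frac{1-h}{\sqrt{2(b+1)}} .
\]
For $b=b_\varepsilon\ge1$ this is at least $\varepsilon$, and Theorem \ref{thm:lower} $ii)$ concludes.
\end{proof}

\newpage
\part*{Appendix}
\appendix

\section{Proofs for Section \ref{sec:cont}}

\subsection{Proof of Lemma \ref{lem:polygon}}\label{app:polygon}

By the divergence theorem, $a=\frac1\pi\int_0^{2\pi}\psi(e^{it})e^{it}\dd t$. So $a$ is continuous in $\psi$ and commutes with rotations. As $a$ is a convex combination of the $a_i$, the origin is a convex combination of the vectors $\frac2{2+\beta_i}(a_i-a)$. Hence $a\in K=K(\psi)$. In particular, if $K$ is a point, then $a_i=a$ for all $i$.

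For $x\in\R^2$, set
\[
t^*=\tfrac12\left(s_K(x)-\langle a,x\rangle\right)=\max_i\frac{\langle a_i-a,x\rangle}{2+\beta_i}\ge0 .
\]
For $t>0$, the number
\[
\psi(x/t)-\psi(0)-\langle a,x/t\rangle-2=\max_i\left(\frac{\langle a_i-a,x\rangle}{t}-(2+\beta_i)\right)
\]
is negative if $t>t^*$ and positive if $t<t^*$. So $t^*$ is determined by $\psi$, in a way that commutes with rotations. These strict inequalities persist under small perturbations of $\psi$, so $s_K(x)$ is continuous in $\psi$. Pointwise convergence of support functions implies Hausdorff convergence.

Assume finally that $\psi(0)\le0$ and $\|a_i\|\le\rho\le1$. Then $K\subset\conv\{a_i\}$ lies in the disc of radius $\rho$. For $\|x\|=1$ and every $i$,
\[
s_K(x)\ge\langle a_i,x\rangle-\frac{\beta_i}{2+\beta_i}\langle a_i-a,x\rangle\ge\langle a_i,x\rangle-\beta_i .
\]
Thus $s_K(x)\ge\psi(x)-\psi(0)\ge\psi(x)$. \qed

\subsection{Proof of Lemma \ref{lem:BU}}\label{app:BU}

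The map $A\mapsto[A(1)+iA(i)]$ identifies $V/S^1$ with the smooth quadric $X=\{\sum z_l^2=0\}$ of $\C\mathrm P^{d-1}$. It identifies $V\to X$ with the restriction of the Hopf bundle, up to orientation. Let $H$ be the hyperplane class. As $X$ has complex dimension $d-2$ and degree $2$, the class $H^{d-2}$ evaluates to $2$ on $X$. Since $n$ is odd and $m\le d-2$, we get $H^m\ne0$ in $H^*(X;\mathbb Z/n)$.

Let $V'$ be the quotient of $V$ by the $n$-th roots of unity. The circle bundle $V'\to X$ has Euler class $\pm nH$, which vanishes modulo $n$. By the Gysin sequence, $H^*(X;\mathbb Z/n)\to H^*(V';\mathbb Z/n)$ is injective.

The map $(T_1,\dots,T_m)$ defines a section, over $V'$, of the pull-back of a sum of complex line bundles with Chern classes $\pm n_jH$. The Euler class of this pull-back is the image of $\pm n_1\cdots n_mH^m$, which is nonzero modulo $n$. So the section has a zero. \qed

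\subsection{Proof of Lemma \ref{lem:quad}}\label{app:quad}

The function $G$ is even and continuous, and $G''+G=\delta_0-\frac1\pi\cos$ as distributions. Since the first moment of $\mu$ vanishes, $(G*\mu)''+G*\mu=\mu$. This gives the first claim.

For the bound we follow Markov's classical interpolation argument for quadrature formulas. The identity $\int_0^\infty\frac{\dd r}{\cosh r+\cos\varphi}=\frac{\varphi}{\sin\varphi}$, valid for $|\varphi|<\pi$, shows that $G(t)=g(-\cos t)$ for $0<t<2\pi$, where
\[
g(y)=\frac1{2\pi}\int_0^\infty\frac{1-y^2}{\cosh r+y}\,\dd r,\qquad y>-1 .
\]
The integrand equals $\cosh r-y-\sinh^2r/(\cosh r+y)$. As $N\ge2$, it follows that
\[
(-1)^Ng^{(N)}(y)=-\frac{N!}{2\pi}\int_0^\infty\frac{\sinh^2r}{(\cosh r+y)^{N+1}}\,\dd r<0 .
\]
Let $t_l=(2l-1)\pi/N$ and $y_l=-\cos t_l\in(-1,1]$, for $1\le l\le N$. Each value occurs twice in this list, except for the value $1$, which occurs once when $N$ is odd. Hence $(-1)^N\prod_l(y-y_l)\ge0$ on $[-1,1]$. Let $p$ be the Hermite interpolant of $g$ at these nodes, of degree less than $N$. For $y\in(-1,1]$, there is a $\xi\in(-1,1]$ such that
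\[
g(y)-p(y)=\frac{g^{(N)}(\xi)}{N!}\prod_l(y-y_l)\le0 .
\]
So $T(t)=p(-\cos t)$ is a trigonometric polynomial of degree less than $N$, with $T\ge G$ everywhere and equality at the $t_l$. By the assumption on $\mu$, the function $T*\mu$ is constant and equal to the mean of $T$. Therefore
\[
G*\mu\le T*\mu=\frac1N\sum_lT(t_l)=\frac1N\sum_lG(t_l).
\]
The last sum is $(G*\mu_0)(0)$, where $\mu_0$ is uniform on the angles $t_l$. The polygon with support function $G*\mu_0$ is a centered regular $N$-gon of perimeter $1$, with a vertex in the direction $0$. So the sum is its circumradius, $1/(2N\sin(\pi/N))$. \qed

\section{Proofs for Section \ref{sec:lower}}

\subsection{Proof of Lemma \ref{lem:comm}}\label{app:comm}

By approximation in $H^1(SO(d))$ and Fatou's lemma, we may assume that $F$ is smooth. Write $F=\sum_{m\in\mathbb Z}F_m$, where $F_m(UR_t^{12})=e^{imt}F_m(U)$. Let $\mathcal E(F)=\|X_{1l}F\|_2^2+\|X_{2l}F\|_2^2$, the norms being those of $L_2(SO(d))$.

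Right translation by $R_t^{12}$ preserves the Haar measure and rotates the pair $(X_{1l},X_{2l})$, so it preserves $\mathcal E$. The $F_m$ are therefore orthogonal for $\mathcal E$, and $\mathcal E(F)=\sum_m\mathcal E(F_m)$.

The operators $X_{ij}$ are skew-adjoint, $[X_{1l},X_{2l}]=\pm X_{12}$, and $X_{12}F_m=imF_m$. Hence
\[
|m|\,\|F_m\|_2^2=\left|\langle[X_{1l},X_{2l}]F_m,F_m\rangle\right|\le2\|X_{1l}F_m\|_2\|X_{2l}F_m\|_2\le\mathcal E(F_m).
\]
On the other hand, $\E(F(UR^{12}_t)-F(U))^2=\sum_m|e^{imt}-1|^2\|F_m\|_2^2$, and
\[
\frac1{2\pi}\int_{-\pi}^\pi\frac{|e^{imt}-1|^2}{|e^{it}-1|^2}\,\dd t=|m| .
\]
Summing over $m$ gives the result. \qed

\subsection{Proof of Lemma \ref{lem:energy}}\label{app:energy}

Write $\psi=\max_i(\langle a_i,\cdot\rangle-\beta_i)$ with $a_i\in E$. Since $\psi(0)\le0$, all the $\beta_i$ are nonnegative. Set $v_i=a_i/\|a_i\|$ when $a_i\neq0$.

The assumptions give $\sigma_E(\psi\ge\rho/4)\ge1/3$. Choose $t_0=c_bk^{-1/b}$ so that the balls $B(v_i,t_0)$ have total mass at most $1/6$. The points $x\in S_E$ that lie outside these balls and satisfy $\psi(x)\ge\rho/4$ form a set of mass at least $1/6$.

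Fix such an $x$, and let $i$ attain the maximum at $x$. Then $\|a_i\|\ge\rho/4$ and $t=\|x-v_i\|\ge t_0$. For $y\in S_E\cap B(v_i,t/2)$, we have $\|x-y\|\le3t/2$ and
\[
\psi(y)-\psi(x)\ge\langle a_i,y-x\rangle=\frac{\|a_i\|}2\left(t^2-\|y-v_i\|^2\right)\ge\frac{3\rho t^2}{32}.
\]
These points $y$ have mass at least $c_bt^b$. The integral in $y$ is thus at least $c_b\rho^2t^{4+b-(b+1)}\ge c_b\rho^2t_0^3$. It remains to integrate in $x$. \qed

\section{Proofs for Section \ref{sec:upper}}

\subsection{Proof of Lemma \ref{lem:soft}}\label{app:soft}

The function $\Phi_P(\cdot,z)$ is the squared distance to the mean of $P^z$ plus the variance of $P^z$. It lies above $\dd^2_{P,h}$ because $hP^z\le P$.

For each $u$, the number $\chi((t-\|u-z\|^2)/\beta)$ minimizes
\[
q\in[0,1]\longmapsto q\left(\|u-z\|^2-t\right)+\beta\left(q\log q+(1-q)\log(1-q)\right),
\]
and the second term lies in $[-\beta,0]$. Let $Q$ attain the minimum in \eqref{eq:dtm} at $x$. Comparing with $q=h\,\dd Q/\dd P$ and integrating against $P$, we get $(P^z-Q)\|z-u\|^2\le\beta/h=\varepsilon/3$. Moreover,
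\[
\Phi_P(x,z)-\dd^2_{P,h}(x)=(P^z-Q)\|z-u\|^2-2(P^z-Q)\langle x-z,u\rangle .
\]
For $Q'\in\{P^z,Q\}$, we have $(Q'\langle x-z,u\rangle)^2\le h^{-1}P\langle x-z,u\rangle^2$. This proves \eqref{eq:soft}.

If $z\in3B$, then $\|u-z\|^2\in[0,16]$, so $t_P(z)$ lies in the interval $\beta\chi^{-1}(h)+[0,16]$. For $t$ in this interval, the argument of $\chi$ stays in a compact set depending only on $h$ and $\varepsilon$. The $t$-derivative of $P\chi((t-\|u-z\|^2)/\beta)$ is therefore at least $c$. The integrand is $C$-Lipschitz in $u$, and its first two derivatives in $(t,z)$ are bounded by $C$. By the implicit function theorem, $t_P(z)$ has its first two derivatives in $z$ bounded by $C$. As $W_1\le W_2$, it is also $C$-Lipschitz in $P$. The same bounds follow for $\Phi_P(x,z)$ when $x\in B$. Applied on larger balls, this argument gives continuity everywhere. \qed

\subsection{Proof of Lemma \ref{lem:net}}\label{app:net}

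In this proof, constants depend only on $j$, and $d$ is large.

\emph{Construction.} Let $H(t)=\mathbb P(\|g\|^2/2\ge t)$, where $g$ is a standard Gaussian vector of $\R^{j+1}$. The density of $\|g\|^2/2$ is proportional to $t^{(j-1)/2}e^{-t}$. Hence, for $s\ge0$,
\begin{equation}\label{eq:tail}
H(t+s)\ge e^{-s}H(t)\quad(t\ge0),\qquad H(t+s)\le e^{-s/2}H(t)\quad(t\ge j).
\end{equation}
Let $Y$ be a Poisson process on $\R^{d+1}$ whose intensity is $d^{j+2}/H(1/\delta)$ times the standard Gaussian measure. By \eqref{eq:tail} and $1/\delta\le d$, its expected size is at most $d^{j+2}e^d$. A standard Gaussian vector of $\R^{d+1}$ has norm larger than $4\sqrt d$ with probability at most $2^{(d+1)/2}e^{-4d}$. So, with probability tending to $1$, all the points of $Y$ have norm at most $4\sqrt d$.

Let $\Lambda=2(j+2)\log d$, which is at most $1/\delta$. For $y\in Y$ and $E\in\Gr_j$, let $r_y$ be the norm of the projection of $y$ on $E\times\R$, and let $\pi_Ey$ be its projection on $E\times\{0\}$, identified with $E$. Define the \emph{score} and the \emph{position} of $y$ by
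\[
s_y=\min\left(\Lambda,\ \frac{r_y^2}2-\frac1\delta\right),\qquad z_y=\frac{4\,\pi_Ey}{\max(r_y,\delta^{-1/2})},
\]
and set
\[
a_y=\max\left\{-s_y,\ \max_{y'\in Y}\left(s_{y'}-s_y-\frac{\|z_{y'}-z_y\|}\delta\right)\right\}.
\]
The choice $y'=y$ shows that $a_y\ge0$.

\emph{Proof of $i)$.} The projection $v$ of $y$ on $E\times\R$ is $4\sqrt d$-Lipschitz in $E$. The score is a $2\delta^{-1/2}$-Lipschitz function of $r_y$, since it is constant for $r_y\ge2\delta^{-1/2}$. The map $v\mapsto v/\max(\|v\|,\delta^{-1/2})$ is $\delta^{1/2}$-Lipschitz. So $s_y$ is $8\sqrt{d/\delta}$-Lipschitz, $z_y$ is $16\sqrt{d\delta}$-Lipschitz, and $a_y$ is $48\sqrt{d/\delta}$-Lipschitz.

\emph{Reduction to finitely many subspaces.} Fix a $1/(48d)$-net $\mathcal N$ of $\Gr_j$ with $\log|\mathcal N|\le Cd\log d$. As $\sqrt{d/\delta}\le d$, replacing $E$ by a nearest $E_0\in\mathcal N$ changes $s_y$ and $a_y$ by at most $1$, and $z_y$ by at most $\delta$.

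Tile each $E_0\in\mathcal N$ by half-open cubes of diameter $\delta$, and keep those that meet $\frac72B$. There are at most $Cd^j$ of them. Scores and positions are now evaluated at $E_0$. A point with score at least $-3$ has $r_y\ge\delta^{-1/2}$, so its position depends only on the direction of $v$. Under the Gaussian measure, this direction is uniform and independent of $r_y$. Therefore, for a cube $I$ and $-3\le s\le\Lambda$, the number of points with position in $I$ and score at least $s$ is a Poisson variable of mean
\[
\nu_I(s)=p_I\,d^{j+2}\,\frac{H(1/\delta+s)}{H(1/\delta)},\qquad\text{where } c\delta^j\le p_I\le1 .
\]
By \eqref{eq:tail}, $\nu_I(1)\ge cd^2$, $\nu_I(\Lambda)\le1$, and $\nu_I(s-3)\le e^3\nu_I(s)$ for $0\le s\le\Lambda$.

\emph{Proof of $ii)$.} With probability at least $1-Cd^j|\mathcal N|e^{-cd^2}$, every cube of every $E_0$ contains a point of score at least $1$. On this event, let $E\in\Gr_j$ and $z\in E\cap2B$. The cube containing $\pi_{E_0}z$ provides a point $y_0$ with $s_{y_0}(E)\ge0$ and $\|z_{y_0}(E)-z\|\le3\delta$.

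Working at $E$, let $y$ maximize $s_y-\|z_y-z_{y_0}\|/\delta$. The maximum is nonnegative, so $s_y\ge0$ and $\|z_y-z_{y_0}\|\le\Lambda\delta$. By maximality and the triangle inequality, $s_{y'}-s_y\le\|z_{y'}-z_y\|/\delta$ for all $y'$. Thus $a_y(E)=0$ and $\|z_y(E)-z\|\le(\Lambda+3)\delta$.

\emph{Proof of $iii)$.} For a cube $I$ of $E_0$, let $X_I$ count the points with position in $I$ whose score is at least $-3$ and within $3$ of the best score in $I$. Every $y$ with $a_y(E_0)\le2$ and $z_y(E_0)\in I$ is counted. For fixed $E_0$, the $X_I$ are independent.

Let $t\ge e^5$. A Poisson variable of mean at most $e^{-2}t$ is at least $t$ with probability at most $e^{-t}$. If $\nu_I(0)\le e^{-5}t$, then $\nu_I(-3)\le e^{-2}t$, and $\mathbb P(X_I\ge t)\le e^{-t}$. Otherwise, choose $s\in[0,\Lambda]$ with $\nu_I(s)=e^{-5}t$. Outside an event of probability $\exp(-e^{-5}t)$, the best score in $I$ is at least $s$. Then $X_I$ is at most the number of scores in $I$ that are at least $s-3$, a Poisson variable of mean at most $e^{-2}t$. In both cases,
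\[
\mathbb P(X_I\ge t)\le2\exp(-e^{-5}t).
\]
Hence $\E e^{cX_I}\le2$ for an absolute constant $c$. The sum of the $X_I$ over $m$ given cubes of $E_0$ therefore exceeds $t$ with probability at most $2^me^{-ct}$. We take a union bound over $E_0$, over $m\ge1$ and over the at most $(Cd^j)^m$ choices of cubes. With probability tending to $1$, all such sums are at most $C(m+d)\log d$.

Now let $E$ and $Z$ be as in $iii)$. If $a_y(E)<1$ and $z_y(E)\in Z$, then $a_y(E_0)\le2$ and $z_y(E_0)$ is within $\delta$ of $Z$. So $z_y(E_0)$ lies in one of at most $Cm$ cubes, and $iii)$ follows. For $d$ large, the three events used in this proof occur together with positive probability, and we fix such a realization of $Y$. \qed

\subsection{Proof of Lemma \ref{lem:ridge}}\label{app:ridge}

Let $P_0\in\MM_b$ have support $M$. For $p\in M$, let $T$ be the tangent space at $p$ and $N=I-\pi_T$. We use the following standard consequences of the bounds on the reach and the density \cite{Fed,NSW,AL}. For $q\in M$, $v\in T$ and $0<t\le c_0$,
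\begin{equation}\label{eq:flat}
\|N(q-p)\|\le\frac{\|q-p\|^2}{2\tau},\qquad\dist(p+v,M)\le\frac{\|v\|^2}{2\tau},
\end{equation}
\begin{equation}\label{eq:mass}
c_0t^b\le P_0(B(p,t))\le C_0t^b,
\end{equation}
where $c_0$ and $C_0$ depend only on $b,\tau,\alpha$. The second inequality in \eqref{eq:flat} holds because unit-speed geodesics of $M$ have acceleration at most $1/\tau$.

We choose first a small $r\le r_0$, and then $\kappa$ small in terms of $r$. Constants in $O(\cdot)$ depend only on $b,\tau,\alpha$, while $C(r)$ may also depend on $r$.

\emph{Local principal components.} Fix a smooth function $\varphi:\R\to[0,1]$, equal to $1$ on $[0,25]$ and to $0$ on $[36,\infty)$. For $P\in\PP$ and $w\in\R^d$, let $P_w$ be the probability measure proportional to $\varphi(\|u-w\|^2/r^2)P(\dd u)$. Let $\mu(w)$ be its mean, $S(w)$ its covariance matrix, and $\Pi(w)$ the projection on the first $b$ eigenvectors of $S(w)$.

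Fix $p\in M$ and take it as the origin. We claim that, if $W_2(P,P_0)<2\kappa$ and $\|w\|\le4r$, these objects are well defined and
\begin{equation}\label{eq:pca}
\begin{gathered}
\mu=O(r),\qquad D\mu=O(1),\qquad N\mu=O(r^2),\qquad ND\mu=O(r),\\
\Pi-\pi_T=O(r),\qquad D\Pi=O(1),
\end{gathered}
\end{equation}
where $D$ denotes the derivative in $w$.

Suppose first that $P=P_0$. The cut-off equals $1$ on $B(0,r)$ and vanishes outside $B(0,10r)$, and these two balls have comparable masses by \eqref{eq:mass}. So, if a vector or matrix valued function $g$ has norm at most $m$ on $M\cap B(0,10r)$, then $P_wg=O(m)$ and $D(P_wg)=O(m/r)$. On that set $u=O(r)$, and $Nu=O(r^2)$ by \eqref{eq:flat}. Taking $g=u$, $Nu$, $uu^T$ and $Nuu^T$ gives the four estimates on $\mu$, together with
\[
DS=O(r),\qquad NS=O(r^3),\qquad NDS=O(r^2).
\]
Next, let $v\in T$ be a unit vector and $s\in(0,1)$, and assume that $50r/\tau\le s$. By \eqref{eq:flat}, the set of $u\in M\cap B(0,10r)$ with $|\langle u-\mu,v\rangle|\le sr$ lies within $sr$ of a box of $T$ with one side $2sr$ and $b-1$ sides $20r$. It is thus covered by $O(s^{1-b})$ balls of radius $O(sr)$ centered on $M$, and its $P_w$-mass is $O(s)$ by \eqref{eq:mass}. We fix $s$, independently of $r$, so that this mass is at most $1/2$. Then $v^TSv\ge s^2r^2/2$.

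It follows that $S=\pi_TS\pi_T+O(r^3)$ has $b$ eigenvalues at least $s^2r^2/2$, and that the others are $O(r^3)$. The perturbation bounds for spectral projections \cite[Chapter VII]{Bha} give $\Pi-\pi_T=O(r)$ and
\[
\|D\Pi\|=O\left(r^{-2}\|(I-\Pi)DS\|\right)=O(1).
\]
This proves \eqref{eq:pca} for $P_0$.

The quantities $\mu$ and $S$, and their first two derivatives, are built from $P$-integrals of $C(r)$-Lipschitz functions, with denominators bounded below in terms of $r$. So, for $\kappa$ small, the spectral gap and \eqref{eq:pca} persist on the ball $\{P\mid W_2(P,P_0)<2\kappa\}$. On this ball, $\mu$ and $\Pi$ are smooth in $w$, have their first two derivatives bounded by $C(r)$, and are $C(r)$-Lipschitz in $P$.

\emph{The set $\Gamma_P$.} Let $\Xi(w)=(I-\Pi(w))(w-\mu(w))$, and define
\[
\Gamma_P=\left\{w\ \middle|\ P(B(w,r))\ge\tfrac{c_0}2(r/4)^b\ \text{ and }\ \Xi(w)=0\right\}.
\]
This definition does not involve $P_0$. An optimal coupling of $P$ and $P_0$ moves a mass at most $64\kappa^2/r^2$ by $r/4$ or more. So, for $\kappa$ small, the first condition holds when $\dist(w,M)\le r/2$, and fails when $\dist(w,M)>2r$. In particular $\Xi(w)$ is defined when it holds.

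Let $w\in\Gamma_P$, and take a nearest point of $M$ as the origin. Then $w=Nw$, and \eqref{eq:pca} gives $0=\Xi(w)=w+O(r^2)$. So $\Gamma_P$ lies within $O(r^2)$ of $M$, and in particular in $2B$.

\emph{The map $R_P$.} Let $z\in B(p,r)$ with $p\in M$, again taken as the origin, and set
\[
J_z(w)=z-(I-\Pi(w))(z-\mu(w)).
\]
By \eqref{eq:pca}, $J_z(w)=\pi_Tz+O(r^2)$ and $DJ_z=O(r)$ on $\{\|w\|\le4r\}$. For $r$ small, $J_z$ is a $\frac12$-contraction of this ball. Let $R_P(z)$ be its fixed point. It is the only fixed point in $B(z,2r)$, so it depends neither on $p$ nor on $P_0$. By the implicit function theorem and the contraction property, $R_P$ is smooth, has its first two derivatives bounded by $C(r)$, and is $C(r)$-Lipschitz in $P$ on the ball of radius $2\kappa$ around $P_0$.

The point $w=R_P(z)$ satisfies $w-\mu(w)=\Pi(w)(z-\mu(w))$, so $\Xi(w)=0$. It is within $O(r^2)$ of $\pi_Tz$, hence of $M$ by \eqref{eq:flat}. So $R_P(z)\in\Gamma_P$. Conversely, if $z\in\Gamma_P$, then $J_z(z)=z-\Xi(z)=z$, so $R_P(z)=z$. The domain of $R_P$ contains the $r/2$-neighborhood of $\Gamma_P$, and (M3) follows.

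If $P$ and $Q$ are both within $2\kappa$ of $P_0$ and $w\in\Gamma_P$, then $R_Q(w)\in\Gamma_Q$ is within $C(r)W_2(P,Q)$ of $R_P(w)=w$. This gives (M4). Since $\|R_P(p)-p\|=O(r^2)$, every point of $M$ is within $r_0$ of $\Gamma_P$.

\emph{Covering numbers and span.} The set $\Gamma_P$ is nonempty and compact, as the image under $R_P$ of the closed $r/2$-neighborhood of $M$. By \eqref{eq:pca}, $D\Xi=N+O(r)$ on $B(p,r)$. So any $w,w'\in\Gamma_P\cap B(p,r)$ satisfy $\|N(w-w')\|\le\frac12\|w-w'\|$, and hence $\|w-w'\|\le2\|\pi_T(w-w')\|$. Thus $\Gamma_P\cap B(p,r)$ is covered by $O(t^{-b})$ balls of radius $t\le1$. By \eqref{eq:mass}, $M$ is covered by $O(r^{-b})$ balls $B(p,r/2)$ with $p\in M$, and the corresponding balls $B(p,r)$ cover $\Gamma_P$. This proves (M2).

Finally, in the original coordinates, every $w\in\Gamma_P$ equals $\mu(w)+\Pi(w)(w-\mu(w))$. The range of $\Pi(w)$ is contained in that of $S(w)$, so $w$ lies in the linear span of $\supp(P)$. \qed

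\end{document}
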